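# Probabilistic prediction and the sharpness principle: a characterization of locally weighted predictive systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive systems are often compared by checking that they are valid and then preferring the sharper one. This practice rests on the sharpness principle conjectured by Gneiting, Balabdaoui and Raftery: a calibrated forecaster should never be sharper, on average, than the true conditional distributions. This paper determines when the principle holds for systems that pool monotone conformity scores, for real labels and fixed training data.

For a valid locally weighted (location–scale) system, the average logarithm of the Gini mean difference equals the expectation of a strictly proper score. The principle therefore holds under integrability assumptions alone. The main theorem is the converse. Suppose that a family of conformity scores obeys the principle for all atomless, compactly supported true distributions, under some sharpness measure that rewards concentration and is continuous along mixtures. Then it is a location–scale family after one transformation of the label. For smooth measures, and smooth connected families in which no label has a fixed score, this remains true when the principle is required only for correctly specified models.

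Finally, for unrestricted forecasts, probabilistic, marginal and exceedance calibration together do not restore the principle. It fails for every shift-invariant, locally bounded sharpness measure that distinguishes two smooth, positive densities with the same mean and the same Gaussian tails.

**Keywords** Probabilistic prediction · Predictive system · Sharpness principle · Calibration · Conformal prediction

## Introduction

A predictive system returns a probability distribution for the label of a test object. Two things are asked of it. It should be valid, meaning that its distribution function evaluated at the true label is uniformly distributed. It should also be sharp, meaning concentrated. Conformal methods can supply validity [14, 15], so competing systems are often ranked by sharpness.

The locally weighted jackknife predictive system (LW-JPS) of Wang et al. [16] is an example. It estimates a centre and a scale at each object and uses the pooled normalized leave-one-out residuals as a common shape. Its authors prove asymptotic validity under a heteroscedastic model, and they interpret smaller average interval sizes as more information. That interpretation presupposes that a valid system cannot become sharper by being wrong.

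This presupposition is the sharpness principle of Gneiting, Balabdaoui and Raftery [6]. They stated it loosely, as the conjecture that maximizing sharpness subject to calibration amounts to ideal forecasting. One of their proposed readings is that a sufficiently calibrated forecaster is at least as dispersed as the ideal one. They proved this for the variance when the forecast never changes. They also showed that none of probabilistic, marginal and exceedance calibration suffices alone. They left open what follows from all three together, which they called strong calibration. Pal [11] studied a weak version of the conjecture.

The principle is known to hold for concave sharpness measures under auto-calibration, that is, calibration conditional on the entire forecast [2, 4, 13]. Auto-calibration is much stronger than validity [7], and conformal predictive systems do not promise it. It is also known that the shortest marginally valid prediction sets need not be conditionally valid [9].

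These results vary the notion of calibration. The form of LW-JPS suggests varying the class of forecasts instead, and this leads to an exact answer. The contributions are as follows.

- Valid locally weighted systems obey the principle when sharpness is averaged on a logarithmic scale, and the excess sharpness bounds the conditional error (Theorem 1).
- Up to a transformation of the label, no other family of pooled conformity scores obeys it, for any sharpness measure that rewards concentration and is continuous along mixtures. The measures of this kind that work for locally weighted systems are identified (Theorem 2).
- Under smoothness and connectedness assumptions, and if no label has a fixed score, the converse persists when the model is correctly specified (Theorem 3).
- Strong calibration does not imply the principle for any shift-invariant, locally bounded measure that is nontrivial in the sense of Theorem 4. One strongly calibrated forecaster can beat the ideal one simultaneously in variance, entropy, Gini mean difference and finitely many interval sizes (Corollary 1).

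Theorem 1 is elementary. It uses the scaled score of Bolin and Wallin [1], and its analogue for entropy is a likelihood identity familiar from additive noise models [8]. The main results are Theorems 2–4, for which we know of no earlier versions.

"Valid predictive systems and sharpness" fixes the framework. "Analysis of the sharpness principle" proves Theorems 1–3, and "Sharpness under strong calibration" proves Theorem 4. "Examples" returns to average interval sizes, and "Conclusion" records the limits of the results.

## Valid predictive systems and sharpness

Let $X$ be a test object, $Y\in\mathbb R$ its label, and $G_x$ the law of $Y$ given $X=x$. The training data are held fixed, so a predictive system is a map $x\mapsto F_x$. It is *ideal* if $F_X=G_X$ almost surely.

Laws are identified with their distribution functions. For an increasing homeomorphism $g$ of $\mathbb R$, we write $g_*F=F\circ g^{-1}$ for the image of $F$ under $g$. Products of maps denote composition.

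### Systems built from pooled conformity scores

**Definition 1** *A predictive system is valid if $F_X(Y)$ is uniform on $[0,1]$.*

**Definition 2** *A conformity family is a nonempty set $\mathcal G$ of increasing homeomorphisms of $\mathbb R$. A $\mathcal G$-system chooses one law $H$ and, for each object, a map $g_x\in\mathcal G$. It predicts $F_x=(g_x)_*H$.*

The conformity score of $(x,y)$ is $g_x^{-1}(y)$. For atomless $H$, the system is valid exactly when $H$ is the law of the score, that is,

$$H=E\big[(g_X^{-1})_*G_X\big].\tag{1}$$

Split conformal predictive systems [14], conformal calibrators [15] and distributional conformal prediction [3] estimate the right-hand side from calibration data.

### Locally weighted predictive systems

Let $\mathcal A$ be the family of maps $z\mapsto m+sz$ with $s>0$. An $\mathcal A$-system is called *locally weighted*. LW-JPS, as analysed in [16], is of this form: $m(x)$ is the fitted mean, $s(x)^2$ is the fitted variance, and $H$ is the empirical law of the normalized leave-one-out residuals.

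**Definition 3** *A family $\mathcal G$ is location–scale on the label scale $T$, where $T$ is an increasing homeomorphism of $\mathbb R$, if $Tgg_0^{-1}T^{-1}\in\mathcal A$ for all $g,g_0\in\mathcal G$.*

In that case every $\mathcal G$-system is a locally weighted system for the label $T(Y)$.

### Sharpness measures

A sharpness measure is a real function $S$ of the forecast, with smaller values meaning sharper. Examples are the variance, the differential entropy, and the interval size

$$w_\eta(F)=F^{-1}(1-\eta/2)-F^{-1}(\eta/2).$$

Let $\gamma(F,G)=E|U-V|$ for independent $U\sim F$ and $V\sim G$. The Gini mean difference $\gamma(F)=\gamma(F,F)$ is a weighted average of interval sizes:

$$\gamma(F)=\int_0^1(1-\eta)\,w_\eta(F)\,d\eta .$$

Since $\gamma(F,G)=\int\{F(1-G)+G(1-F)\}$, we have

$$\gamma(F,G)=\|F-G\|_2^2+\tfrac12\gamma(F)+\tfrac12\gamma(G).\tag{2}$$

The term $\|F-G\|_2^2$ is the excess continuous ranked probability score (CRPS) of $F$ when the truth is $G$ [12].

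## Analysis of the sharpness principle

### Definitions, assumptions and conditions

**Assumption 1** *$\mathcal D$ is a convex class of atomless laws with compact support. Every nondegenerate interval supports a member of $\mathcal D$. The class is preserved by $g_*$ and $(g^{-1})_*$ for every $g\in\mathcal G$.*

The class of all atomless laws with compact support always qualifies. If the members of $\mathcal G$ are locally bi-Lipschitz, so does its subclass of laws with bounded densities.

**Definition 4** *The pair $(\mathcal G,S)$ obeys the sharpness principle on $\mathcal D$ if*

$$E\,S(F_X)\ge E\,S(G_X)\tag{3}$$

*whenever $X$ takes finitely many values, each $G_x$ belongs to $\mathcal D$, and $F_x$ is a $\mathcal G$-system satisfying (1).*

**Condition 1** (Concentration) *If $F_n\in\mathcal D$ are supported on intervals that converge to a single point, then for every $F\in\mathcal D$ we have $S(F_n)<S(F)$ for all large $n$.*

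**Condition 2** (Continuity along mixtures) *For $F,G\in\mathcal D$, the function $t\mapsto S((1-t)F+tG)$ is continuous on $[0,1]$.*

Both conditions hold for the variance, the Gini mean difference, and their positive powers and logarithms. They also hold for the entropy on laws with bounded densities.

### Sharpness of locally weighted systems

Up to an affine change, the scaled CRPS of [1] is

$$\mathrm{Sc}(F,y)=\frac{2\gamma(F,\delta_y)}{\gamma(F)}+\log\gamma(F)-2 .$$

Write $W_1$ for the Wasserstein distance of order one. The first theorem allows an arbitrary object space and a system that is only approximately valid.

**Theorem 1** *Let $F_x$ be a locally weighted system with centre $m$, weight $s$ and nondegenerate shape $H$. Let $H^*$ be the law of $(Y-m(X))/s(X)$. Suppose that $H$ and $H^*$ have finite means, and that $\log s(X)$ and $\log\gamma(G_X)$ are integrable. Put $\delta=2W_1(H,H^*)/\gamma(H)$. Then*

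$$\big|E\log\gamma(F_X)-E\,\mathrm{Sc}(F_X,Y)\big|\le\delta\tag{4}$$

*and*

$$E\log\gamma(F_X)-E\log\gamma(G_X)\ \ge\ 2E\,\frac{\|F_X-G_X\|_2^2}{\gamma(F_X)}-\delta .\tag{5}$$

*In particular, if $H=H^*$, then (3) holds for $S=\log\gamma$, with equality only for the ideal system.*

**Proof** The ratio $\gamma(F,\delta_y)/\gamma(F)$ does not change when the same affine map is applied to $F$ and $y$. Hence

$$E\,\frac{\gamma(F_X,\delta_Y)}{\gamma(F_X)}=\frac{\gamma(H,H^*)}{\gamma(H)} .$$

The function $y\mapsto\gamma(H,\delta_y)$ is 1-Lipschitz, so $|\gamma(H,H^*)-\gamma(H)|\le W_1(H,H^*)$. This proves (4).

For $r=\gamma(G)/\gamma(F)$, formula (2) gives

$$\int\mathrm{Sc}(F,y)\,dG(y)-\log\gamma(G)=\frac{2\|F-G\|_2^2}{\gamma(F)}+(r-1-\log r).$$

The last bracket is nonnegative. Take $F=F_X$ and $G=G_X$, average over $X$, and use (4). ∎

The last display also shows that $\mathrm{Sc}$ is strictly proper. Thus (4) says more than the principle does: among valid locally weighted systems, ranking by this measure of sharpness is the same as ranking by a strictly proper score.

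If $H$ and $H^*$ are supported in an interval of length $B$, then

$$W_1(H,H^*)\le B\sup_r|H(r)-H^*(r)|\le B\sup_\alpha\big|P\{F_X(Y)\le\alpha\}-\alpha\big| .$$

The last supremum is the training-conditional calibration error, which [16] shows to vanish asymptotically under its assumptions.

### The families that obey the principle

The converse has two steps. Lemma 1 turns inequality (3) into an exact symmetry of $S$. Lemma 2 shows that a measure of concentration can have only affine symmetries, up to a change of label scale.

**Lemma 1** *Under Assumption 1 and Condition 2, the pair $(\mathcal G,S)$ obeys the sharpness principle if and only if $S$ is concave and, for all $g,g'\in\mathcal G$, the difference $S(g_*H)-S(g'_*H)$ does not depend on $H\in\mathcal D$.*

**Proof** Suppose that the principle holds. If $g_x$ is the same for all objects, the valid forecast is $E\,G_X$. Then (3) says that $S$ is concave.

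Fix $H_0,H_1\in\mathcal D$, and put

$$H_t=(1-t)H_0+tH_1,\qquad \phi(t)=S(g_*H_t),\qquad\psi(t)=S(g'_*H_t).$$

Consider two equally likely objects with maps $g,g'$ and true laws $g_*H_{t+\epsilon}$ and $g'_*H_{t-\epsilon}$. The pooled law (1) is $H_t$, so (3) reads

$$\phi(t+\epsilon)-\phi(t)\le\psi(t)-\psi(t-\epsilon).$$

Take $\epsilon=1/n$ and sum over $t=\epsilon,2\epsilon,\dots,1-\epsilon$. This gives

$$\phi(1)-\phi(\epsilon)\le\psi(1-\epsilon)-\psi(0).$$

By Condition 2, $\phi(1)-\phi(0)\le\psi(1)-\psi(0)$. Exchanging $g$ and $g'$ gives equality.

Conversely, fix $g_0\in\mathcal G$ and write $S((g_x)_*H)=S((g_0)_*H)+c_x$. The constants $c_x$ cancel from the two sides of (3). What remains is Jensen's inequality for the mixture (1). ∎

A group acts *freely* if no element other than the identity has a fixed point. We use Hölder's theorem in the following form [5, 10]. Let a group of increasing homeomorphisms act freely on an open interval $O$. Then one of two cases holds:

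- The group is trivial or infinite cyclic, and it is conjugate to a group of translations of $\mathbb R$.
- There are an injective homomorphism $\rho$ into $\mathbb R$ with dense image and a continuous nondecreasing surjection $T:O\to\mathbb R$ such that $Tg=T+\rho(g)$.

The next proof follows the pattern of Solodov's theorem on groups whose elements have at most one fixed point [10]. Condition 1 supplies that hypothesis and also yields a true conjugacy.

**Lemma 2** *Let $\mathcal D$ be a class of compactly supported laws with a member supported in every nondegenerate interval, and let $S$ satisfy Condition 1. Let $\Gamma$ be a group of increasing homeomorphisms of $\mathbb R$ that preserves $\mathcal D$. Suppose that*

$$S(g_*F)=S(F)+\chi(g)\qquad(g\in\Gamma,\ F\in\mathcal D).\tag{6}$$

*Then:*

*(a) If $g\ne\mathrm{id}$ has a fixed point, it has exactly one, and $\chi(g)\ne0$. The point attracts all of $\mathbb R$ under $g$ if $\chi(g)<0$, and under $g^{-1}$ if $\chi(g)>0$.*

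*(b) There is an increasing homeomorphism $T$ of $\mathbb R$ with $T\Gamma T^{-1}\subseteq\mathcal A$.*

**Proof** Formula (6) makes $\chi$ a homomorphism. Applying Condition 1 to a law supported in a nondegenerate compact interval $J$ gives the following fact:

$$\text{if }g_n(J)\text{ converges to a point, then }\chi(g_n)<0\text{ for all large }n.\tag{7}$$

*Step 1: proof of (a).* Every component $O$ of the open set $\{y:g(y)\ne y\}$ has a finite endpoint $a$. For a compact interval $J\subset O$, either $g^n(J)$ or $g^{-n}(J)$ converges to $a$. By (7), $\chi(g)<0$ in the first case and $\chi(g)>0$ in the second.

In particular $\chi(g)\ne0$, and the sign of $\chi(g)$ decides the behaviour at all such endpoints at once. A bounded component would have one attracting and one repelling endpoint, so there is none. The fixed set is therefore an interval. If that interval were nondegenerate, a law supported in it would be fixed by $g$, forcing $\chi(g)=0$. This proves (a).

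*Step 2: a subgroup acting freely on an invariant open interval is conjugate there to a group of translations.* By Hölder's theorem, it suffices to show that the map $T$ in the second case is injective. Suppose that $T$ is constant on a nondegenerate compact interval $J$. Choose $g_n$ such that the numbers $\rho(g_n)$ are distinct and tend to zero.

The intervals $g_n(J)$ are pairwise disjoint and lie in a compact set. The same is true of the intervals $g_n^{-1}(J)$. Along a subsequence, both sequences converge to points. Then (7) gives both $\chi(g_n)<0$ and $\chi(g_n^{-1})<0$, a contradiction.

*Step 3: the case $N=\ker\chi\ne\{\mathrm{id}\}$.* By (a), $N$ acts freely. By Step 2, we may change coordinates so that it consists of translations.

Suppose that these translations are dense. Since $N$ is normal, every $g\in\Gamma$ satisfies

$$g(y+t)-g(y)=g(t)-g(0)\tag{8}$$

for all $y$ and a dense set of $t$. By continuity (8) holds for all $t$, so $g$ is affine.

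Suppose instead that $N$ is cyclic, with generator $\tau>\mathrm{id}$. Then $g\tau g^{-1}$ is also a generator exceeding the identity, so $g$ commutes with $\tau$. The fixed set of $g$ is thus $\tau$-invariant and cannot be a single point. By (a), $\Gamma$ acts freely, and Step 2 applies to $\Gamma$.

*Step 4: the case $N=\{\mathrm{id}\}$.* Now $\Gamma$ is abelian. If it acts freely, Step 2 applies. Otherwise some element has a unique fixed point $y_0$, which all elements then fix. By (a), $\Gamma$ acts freely on each side of $y_0$.

Step 2 gives homeomorphisms $T_\pm$ from the two half-lines onto $\mathbb R$, oriented to increase away from $y_0$, such that $T_\pm g=T_\pm+\rho_\pm(g)$. By (a), $\rho_\pm(g)$ has the same sign as $\chi(g)$. Two real homomorphisms with the same signs are positive multiples of each other, as one sees by testing elements $g^jh^{-k}$. After rescaling, we therefore have $\rho_\pm=\chi$.

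Define $T=e^{T_+}$ to the right of $y_0$, $T=-e^{T_-}$ to its left, and $T(y_0)=0$. Then $TgT^{-1}$ is multiplication by $e^{\chi(g)}$. ∎

**Theorem 2** *Let Assumption 1 hold, and consider sharpness measures on $\mathcal D$ that satisfy Conditions 1 and 2.*

*(a) The family $\mathcal G$ obeys the sharpness principle for some such measure if and only if it is location–scale on some label scale $T$. In that case $S(F)=\log\gamma(T_*F)$ works, with equality in (3) only for the ideal system.*

*(b) The pair $(\mathcal A,S)$ obeys the principle if and only if $S$ is concave and there is $c>0$ such that*

$$S(g_*F)=S(F)+c\log s\qquad\text{for all }g(z)=m+sz\text{ and }F\in\mathcal D.\tag{9}$$

*(c) A family that strictly contains $\mathcal A$ obeys the principle for no such measure.*

**Proof** (a) Suppose that $(\mathcal G,S)$ obeys the principle. By Lemma 1, each map $gg_0^{-1}$ with $g,g_0\in\mathcal G$ changes $S$ by a constant. The same is then true of every element of the group these maps generate. Lemma 2(b) provides $T$.

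Conversely, $\log\gamma(T_*F)$ satisfies Conditions 1 and 2. Theorem 1, applied to the label $T(Y)$, gives (3) and the case of equality.

(b) Sufficiency follows from Lemma 1. For necessity, Lemma 1 gives concavity and (6) with $\Gamma=\mathcal A$. Translations are commutators in $\mathcal A$, so $\chi$ vanishes on them. On dilations, $\chi$ is additive in $\log s$, and it is negative for $s<1$ by Lemma 2(a). It is therefore monotone, and equals $c\log s$ with $c>0$.

(c) Suppose that such a family obeys the principle, and take $T$ from (a). Conjugation by $T$ sends each nontrivial translation to an affine map without fixed points, which is again a translation. Thus $T$ satisfies (8) and is affine. Taking $g_0=\mathrm{id}$ in Definition 3 now gives $\mathcal G\subseteq\mathcal A$, a contradiction. ∎

Part (c) says that adding a single nonaffine map to the locally weighted family destroys the principle. No other choice of measure satisfying the two conditions can repair it.

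### Correctly specified models

Definition 4 allows true laws outside the model. One might hope that a larger family obeys the principle at least when it contains the truth, as in the model assumed in [16]. For smooth families this hope also fails.

Let $\mathcal D_\infty$ be the class of laws with a $C^\infty$ density that is positive exactly on a bounded open interval. A *smooth path* is a family $(k_t)_{t\in\mathbb R}$ of increasing $C^\infty$ diffeomorphisms of $\mathbb R$ that is jointly smooth in $(t,z)$.

**Condition 3** (Smoothness) *For each $F\in\mathcal D_\infty$ and each smooth path with $k_0=\mathrm{id}$, the function $\epsilon\mapsto S((k_\epsilon)_*F)$ is differentiable at zero, and*

$$S\big(\tfrac12F+\tfrac12(k_\epsilon)_*F\big)=\tfrac12S(F)+\tfrac12S\big((k_\epsilon)_*F\big)+o(\epsilon).$$

The mixture belongs to $\mathcal D_\infty$ for small $\epsilon$. Condition 3 holds for the variance, the Gini mean difference, the interval sizes, and smooth functions of these.

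**Theorem 3** *Suppose that any two members of $\mathcal G$ are joined by a smooth path in $\mathcal G$, and that no label has the same score under all members. Let $S$ satisfy Conditions 1 and 3 on $\mathcal D_\infty$. Suppose that (3) holds whenever there are two equally likely objects, the true laws form a $\mathcal G$-system, the competing $\mathcal G$-system is valid, and all these laws belong to $\mathcal D_\infty$. Then $\mathcal G$ is location–scale on some label scale.*

**Proof** Replacing $\mathcal G$ by $\mathcal Gg_0^{-1}$ does not change the class of systems, so we may assume $\mathrm{id}\in\mathcal G$. Let $\Gamma$ be the group generated by $\mathcal G$. By hypothesis, its elements have no common fixed point.

Fix $g,k\in\mathcal G$ and $H\in\mathcal D_\infty$. Take a smooth path $g_t$ in $\mathcal G$ with $g_0=\mathrm{id}$ and $g_1=g$, and put $H_t=(g_t^{-1})_*H$.

Let the truth have maps $(g_t,k)$ and shape $H_t$, so that its two laws are $H$ and $k_*H_t$. The valid competitor with maps $(g_{t+\epsilon},k)$ has shape $\frac12(H_{t+\epsilon}+H_t)$. Its two forecasts are

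$$\tfrac12H+\tfrac12(g_{t+\epsilon}g_t^{-1})_*H\qquad\text{and}\qquad\tfrac12k_*H_{t+\epsilon}+\tfrac12k_*H_t .$$

By (3) and Condition 3,

$$\big[S((g_{t+\epsilon}g_t^{-1})_*H)-S(H)\big]+\big[S(k_*H_{t+\epsilon})-S(k_*H_t)\big]\ge o(\epsilon)$$

for both signs of $\epsilon$. The derivatives of the two brackets at $\epsilon=0$ therefore sum to zero. The first bracket does not involve $k$, so $\frac{d}{dt}S(k_*H_t)$ does not depend on $k$.

Put $\chi(k,H)=S(k_*H)-S(H)$. Comparing $k$ with the identity, we obtain

$$\chi\big(k,(g^{-1})_*H\big)=\chi(k,H)\qquad(g,k\in\mathcal G).$$

Thus $\chi(k,\cdot)$ is $\Gamma$-invariant for each generator $k$. The identity

$$\chi(kk',H)=\chi(k,k'_*H)+\chi(k',H)$$

extends this invariance to all $k\in\Gamma$. It also shows that $\chi(\cdot,H)$ is a homomorphism. Consequently $S$ is invariant under the commutator subgroup $N$ of $\Gamma$.

Apply Lemma 2 to $N$, with $\chi=0$ in (6). After a change of coordinates, $N$ consists of translations. Every element of $\Gamma$ is joined to the identity by a continuous path in $\Gamma$, and the same follows for $N$. Hence $N$ is either trivial or the group of all translations.

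In the second case, normality of $N$ gives (8), so $\Gamma\subseteq\mathcal A$.

In the first case, $\Gamma$ is abelian. Its orbits are connected and are not single points. Each orbit therefore has an interior point, and is open because $\Gamma$ acts transitively on it. Since $\mathbb R$ is connected, there is only one orbit. A transitive abelian group of homeomorphisms acts freely, so Hölder's theorem gives $T$ and an injective $\rho$ with $Tg=T+\rho(g)$. If $T(y)=T(y')$, write $y'=g(y)$. Then $\rho(g)=0$, so $y=y'$. Thus $T$ is a homeomorphism that conjugates $\Gamma$ to translations. ∎

## Sharpness under strong calibration

We now allow arbitrary forecasts and strengthen the calibration requirement to the one considered in [6].

### Definitions and conditions

**Definition 5** *A forecaster is strongly calibrated if*

$$E[G_X\circ F_X^{-1}]=\mathrm{id},\qquad E\,F_X=E\,G_X,\qquad E[G_X^{-1}\circ F_X]=\mathrm{id}.$$

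These are probabilistic, marginal and exceedance calibration. The first is validity. The definition in [6] uses long-run averages along a sequence. Drawing the objects independently turns the examples below into such sequences, by the strong law and monotonicity.

Let $\mathcal E$ be the class of laws whose density is bounded, is bounded away from zero on compact sets, and equals a normal density outside a compact set.

**Condition 4** *The measure $S:\mathcal E\to\mathbb R$ is invariant under shifts. For each $F\in\mathcal E$, it is bounded on the members of $\mathcal E$ whose density is within a factor of two of the density of $F$.*

All the measures named in "Sharpness measures" satisfy this condition. For $F,G\in\mathcal E$, define the calibration error

$$e(F,G)=\big(G\circ F^{-1}-\mathrm{id},\ F-G,\ G^{-1}\circ F-\mathrm{id}\big).$$

Strong calibration means $E\,e(F_X,G_X)=0$.

Fix $K\ge2$ and $0<\kappa<1/4$. Let $V$ be the space of triples $(a,b,c)$ of Lipschitz functions such that $a$ vanishes outside $[\kappa,1-\kappa]$ and $b,c$ vanish outside $[-K,K]$. Its norm is the largest of the three Lipschitz constants.

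Fix $U_1,U_2\in\mathcal E$ with smooth densities such that

$$U_j(y)=\tfrac12+\lambda_jy\quad(|y|\le K),\qquad\lambda_1=\frac1{4K},\quad\lambda_2=\frac1{8K}.$$

Write $F^\theta$ for $F$ shifted by $\theta$. Let $\Theta$ have the triangular density $(1-|\theta|)_+$.

### Failure of the principle

The following lemma shows that any small calibration error can be cancelled exactly by adding further objects.

**Lemma 3** *There are $\epsilon_0>0$ and a centred normal law $\Phi$ with the following property. For every $v\in V$ with $\|v\|\le\epsilon_0$, there exist $F_1,F_2,G\in\mathcal E$ such that*

$$v+e(F_1,U_1)+e(F_2,U_2)+E\,e(\Phi^\Theta,G^\Theta)=0.\tag{10}$$

*Their densities are within a factor of two of those of $U_1,U_2,\Phi$, respectively.*

**Proof** Write $v=(a,b,c)$ and $r=\Phi^{-1}(1-\kappa)$. We take the variance of $\Phi$ small, so that $r\le1/2$.

Let $\mathcal K$ be the set of functions $\alpha$ on $[0,1]$ that vanish outside $[\kappa,1-\kappa]$ and have Lipschitz constant at most $1/2$. This set is convex, and compact in the supremum norm. For $\alpha\in\mathcal K$, put $G=(\mathrm{id}+\alpha)\circ\Phi$.

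The first component of $e(\Phi^\theta,G^\theta)$ is $\alpha$ for every $\theta$. The other two are shifts by $\theta$ of functions that vanish outside $[-r,r]$ and are bounded by one. Averaging over $\Theta$ convolves these functions with a 1-Lipschitz density. Hence

$$E\,e(\Phi^\Theta,G^\Theta)=(\alpha,b_\alpha,c_\alpha),$$

where $b_\alpha$ and $c_\alpha$ vanish outside $[-2,2]$ and have Lipschitz constants at most $2r$.

Since $\lambda_1\ne\lambda_2$, we can define $\beta_1,\beta_2$ pointwise by

$$\lambda_1\beta_1+\lambda_2\beta_2=-b-b_\alpha,\qquad\beta_1+\beta_2=-c-c_\alpha .$$

They vanish outside $[-K,K]$ and have Lipschitz constants at most $C_K(\epsilon_0+r)$. Choose $\epsilon_0\le1/4$ and $r$ small enough that this bound is at most $1/16$.

Put $F_j=U_j\circ(\mathrm{id}+\beta_j)$. Because $U_j$ is linear on $[-K,K]$,

$$e(F_j,U_j)=(a_j,\lambda_j\beta_j,\beta_j),\qquad a_j=U_j\circ(\mathrm{id}+\beta_j)^{-1}\circ U_j^{-1}-\mathrm{id}.$$

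Each $a_j$ vanishes outside $[1/4,3/4]$ and has Lipschitz constant at most $1/8$.

The last two components of (10) now hold for every $\alpha$. The first holds if $\alpha=-a-a_1-a_2$. The right-hand side defines a map of $\mathcal K$ into itself. This map is continuous in the supremum norm, since inversion is continuous on uniformly bi-Lipschitz maps. Schauder's theorem provides a fixed point. The density ratios lie in $[1/2,3/2]$ by the Lipschitz bounds on $\alpha$ and $\beta_j$. ∎

**Theorem 4** *Let $S$ satisfy Condition 4. Suppose that $S(P_0)\ne S(P_1)$ for some $P_0,P_1\in\mathcal E$ that have $C^\infty$ densities, equal means, and distribution functions agreeing outside a compact set. Then there is a strongly calibrated forecaster, with $F_x,G_x\in\mathcal E$, such that*

$$E\,S(F_X)<E\,S(G_X).$$

*The pair $(F_X,G_X)$ takes finitely many values up to a common shift.*

**Proof** Suppose that no such forecaster exists. For $F\in\mathcal E$, define the open interval

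$$O(F)=\{y:|y|<K,\ \kappa<F(y)<1-\kappa\}.$$

Choose $K$ and $\kappa$ so that $P_1-P_0$ has compact support in $O(P_0)$.

*Step 1: a linear bound on differences in sharpness.* Take finitely many pairs $(F_i,G_i)$ with errors in $V$, and weights $w_i\ge0$ such that $\|\sum_iw_ie(F_i,G_i)\|\le\epsilon_0$. Add the three components of Lemma 3, each with weight one, and normalize the weights. The result is strongly calibrated, so it is not sharper than the ideal forecaster.

By Condition 4, the three added components contribute a uniformly bounded amount to the difference in sharpness. Hence $\sum_iw_i[S(G_i)-S(F_i)]$ is bounded above by a constant. Rescaling the weights gives a constant $C$ such that, for arbitrary $w_i\ge0$,

$$\sum_iw_i[S(G_i)-S(F_i)]\le C\,\Big\|\sum_iw_ie(F_i,G_i)\Big\| .$$

Define

$$p(v)=\inf\Big\{C\,\Big\|v+\sum_iw_ie(F_i,G_i)\Big\|-\sum_iw_i[S(G_i)-S(F_i)]\Big\},$$

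where the infimum runs over all such finite combinations. The function $p$ is sublinear, and $|p(v)|\le C\|v\|$. By the Hahn–Banach theorem there is a linear functional $\Lambda\le p$, which is necessarily bounded. Evaluating at $v=-e(F,G)$ gives

$$S(G)-S(F)\le\Lambda(e(F,G))\qquad\text{whenever }e(F,G)\in V.\tag{11}$$

Write $\Lambda(a,b,c)=\Lambda_1(a)+\Lambda_2(b)+\Lambda_3(c)$. On smooth test functions, each $\Lambda_j$ is a distribution.

*Step 2: the derivative of $S$.* Let $F\in\mathcal E$ have a smooth density $f$, and let $b\in C_c^\infty(O(F))$. In the norm of $V$,

$$e(F,F+\epsilon b)=\epsilon\,(b\circ F^{-1},-b,-b/f)+O(\epsilon^2).$$

The error $e(F+\epsilon b,F)$ has the opposite first-order term. Applying (11) in both orders shows that the directional derivative of $S$ exists and equals

$$\partial_bS(F)=\Lambda_1(b\circ F^{-1})-\Lambda_2(b)-\Lambda_3(b/f).\tag{12}$$

*Step 3: equality of mixed derivatives.* On the plane $F+t_1b_1+t_2b_2$, the right-hand side of (12) is continuously differentiable near $t=0$. Differentiating it gives

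$$\partial_{b_2}\partial_{b_1}S(F)=-\Lambda_1\big((b_1'b_2/f)\circ F^{-1}\big)+\Lambda_3(b_1b_2'/f^2).$$

This expression must be symmetric in $b_1$ and $b_2$. With $W=b_1b_2'-b_1'b_2$, we obtain

$$\Lambda_1\big((W/f)\circ F^{-1}\big)+\Lambda_3(W/f^2)=0.\tag{13}$$

Functions $W$ of this form span $C_c^\infty(O(F))$. Indeed, taking $b_1=1$ near the support of $b_2$ produces every test function of integral zero. Taking $b_2(y)=y$ near the support of $b_1$ produces one of integral $2\int b_1$. Hence (13) holds for all $W\in C_c^\infty(O(F))$.

*Step 4: the terms $\Lambda_1$ and $\Lambda_3$ vanish.* Fix $u_0\in(\kappa,1-\kappa)$ and a test function $\varphi$ supported very near $u_0$. For small $t$, choose a smooth $F\in\mathcal E$ with $F(y)=u_0+t+y$ on a fixed neighbourhood of zero. With $W(y)=\varphi(u_0+y)$, formula (13) becomes

$$\Lambda_1(\varphi(\cdot-t))=-\Lambda_3(W).$$

The right-hand side does not depend on $t$. The distribution $\Lambda_1$ therefore has derivative zero on $(\kappa,1-\kappa)$, so $\Lambda_1(\varphi)=c_1\int\varphi$ for a constant $c_1$.

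Now take $F=U_j$ in (13). For $j=1,2$ and all $W\in C_c^\infty(-K,K)$, we get

$$\Lambda_3(W)=-c_1\lambda_j^2\int W .$$

Since $\lambda_1\ne\lambda_2$, it follows that $c_1=0$. Thus $\Lambda_1$ and $\Lambda_3$ vanish on test functions.

*Step 5: conclusion.* Formula (12) reduces to $\partial_bS(F)=-\Lambda_2(b)$. Apply this to $U_1$ and its small shifts. Shift invariance of $S$ shows that $\Lambda_2$ has derivative zero on $(-K,K)$, so $\Lambda_2(b)=c_2\int b$ for a constant $c_2$.

The support of $P_1-P_0$ lies in $O(F)$ for every $F$ on the segment from $P_0$ to $P_1$. Integrating along that segment gives

$$S(P_1)-S(P_0)=-c_2\int(P_1-P_0)=0,$$

because the means are equal. This contradicts the hypothesis. ∎

**Corollary 1** *Fix $\eta_1,\dots,\eta_n\in(0,1)$. There is a single strongly calibrated forecaster whose average variance, standard deviation, entropy, Gini mean difference and interval sizes $w_{\eta_1},\dots,w_{\eta_n}$ are all strictly smaller than those of the ideal forecaster.*

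**Proof** Call these measures $S_j$. Consider the vectors $\big(E\,S_j(F_X)-E\,S_j(G_X)\big)_j$ attained by strongly calibrated forecasters in $\mathcal E$ that take finitely many values up to a common shift. They form a convex set. If this set missed the open negative orthant, separation would give weights $w_j\ge0$, not all zero, such that $S=\sum_jw_jS_j$ obeys (3) for all these forecasters.

Let $P_0$ be standard normal. Choose $M$ larger than all the normal quantiles involved. Let $k$ be an odd, increasing, smooth diffeomorphism with $k(y)<y$ on $(0,M)$ and $k(y)=y$ for $y\ge M$. Put $P_1=k_*P_0$.

Passing from $P_0$ to $P_1$ strictly decreases the variance, the listed interval sizes and the Gini mean difference. It also decreases the entropy, since for $Z\sim P_0$

$$E\log k'(Z)\le E[k'(Z)-1]=E[Z(k(Z)-Z)]<0 .$$

Thus $S(P_1)<S(P_0)$, and Theorem 4 gives a contradiction. ∎

## Examples

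### Average interval size

Average interval size does not select the truth, even in the heteroscedastic model assumed in [16]. The following calculation is an interval analogue of the two-object variance example in [6].

**Proposition 1** *Let $Y=\mu(X)+\sigma(X)\zeta$, with $\zeta$ independent of $X$. Suppose that $\sigma(X)$ is bounded, bounded away from zero, and not almost surely constant. Suppose also that the law $F_\zeta$ of $\zeta$ has a continuous positive density near its $\eta/2$ and $1-\eta/2$ quantiles. Then, for all small $\epsilon>0$, the valid system with centre $\mu$ and weight $\sigma^{1-\epsilon}$ has smaller average interval size at level $\eta$ than the ideal system.*

**Proof** Write $\sigma=\sigma(X)$. The pooled distribution function is $r\mapsto E\,F_\zeta(r\sigma^{-\epsilon})$. By the implicit function theorem, each of the two quantiles $q$ of $\zeta$ moves to $q(1+\epsilon E\log\sigma)+o(\epsilon)$. The average interval size is therefore

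$$w_\eta(F_\zeta)\,\big\{E\sigma-\epsilon\operatorname{Cov}(\sigma,\log\sigma)\big\}+o(\epsilon),$$

and the covariance is positive. ∎

Table 1 gives calculated values when $\mu=0$, the noise is uniform on $[-1,1]$, and $\sigma$ equals 1 or 8 with equal probability. All three systems are exactly valid. Average interval size prefers a wrong weight, while the criterion of Theorem 1 prefers the right one.

**Table 1** Three valid locally weighted systems ($\eta=0.2$)

| Weight | Coverage at $\sigma=1$ | Coverage at $\sigma=8$ | Average interval size | $\exp E\log\gamma(F_X)$ |
|---|---|---|---|---|
| $1$ | 100% | 60% | 9.6 | 3.51 |
| $\sigma^{2/3}$ | 100% | 60% | **6.0** | 2.08 |
| $\sigma$ (ideal) | 80% | 80% | 7.2 | **1.89** |

### Other sharpness measures

By Theorem 2(b), the entropy and the logarithms of the standard deviation and Gini mean difference obey the principle for locally weighted systems. The variance, standard deviation and Gini mean difference themselves do not, because they violate (9).

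Neither $w_\eta$ nor $\log w_\eta$ obeys the principle for any family. Mixing a fixed law with weight less than $\eta/2$ of an arbitrarily spread law leaves $w_\eta$ bounded. Hence neither measure is concave, and the proof of concavity in Lemma 1 does not use Condition 2.

Condition 2 cannot be dropped from Theorem 2. The length of the smallest interval containing the support satisfies Condition 1. It obeys (3) for every family, because (1) forces the support of $F_x$ to contain that of $G_x$.

## Conclusion

Among systems that pool monotone conformity scores, and for sharpness measures that reward concentration and are continuous along mixtures, the sharpness principle holds exactly for the locally weighted families, up to one transformation of the label. Valid systems of the LW-JPS form can be ranked by the geometric mean of their Gini mean differences, which is equivalent to ranking them by a strictly proper score. Average interval size lacks this property. For unrestricted forecasts, even strong calibration does not give the principle for the usual measures of sharpness.

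The results concern real labels and validity conditional on the training data. Theorem 1 covers approximate validity of that kind, but not validity that holds only after averaging over training sets. Theorem 3 needs smoothness, connectedness and the absence of a label with a fixed score. Theorem 4 is an existence result and does not address calibration along all subsequences, which [6] also mentions. A corresponding classification for vector-valued labels remains open.
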